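# On the Cost of Global Optimality for Non-convex Optical Flow Energies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iterative reweighting handles non-convex penalties in optical flow, but not the non-convexity of the brightness constancy term itself. We determine the worst-case cost of approximating the global minimum of the full energy. We consider $n\times n$ images, bilinear interpolation, and flows of polynomially fine sub-pixel accuracy in a fixed search range of at least four pixels. The regularizer is fixed. It applies concave functions, subject to a growth condition, to $\gamma$-th powers of differences up to order $\kappa$. The answer depends only on $s=\kappa\gamma$. For $s>1$, $0\le\theta\le s-1$ and fixed $\varepsilon>0$, the ratio $1+\varepsilon n^\theta$ can be achieved in time $\exp(O(n^{(s-1-\theta)/s}\log n))$. For $\theta<s-1$ this task is NP-hard, and under the exponential time hypothesis the exponent is optimal up to logarithmic factors. For quadratic, Lorentzian and non-convex total generalized variation regularizers on $N$ pixels, a fixed ratio therefore costs time $\exp(N^{1/4+o(1)})$ under this hypothesis. The hard instances are pairs of gray value images with $O(\log n)$ bits per pixel.

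***Keywords*** — *Optical flow, global optimization, majorization-minimization, non-convex total generalized variation, hardness of approximation, exponential time hypothesis, convex relaxation*

## 1 Introduction

Ochs, Dosovitskiy, Brox and Pock [20] showed that many non-convex penalties in computer vision can be handled by solving a sequence of reweighted convex problems. They introduced a non-convex version of total generalized variation (TGV) and applied it to optical flow. Two difficulties remain open in their paper. Their guarantees concern critical points, so the distance to the global minimum is unknown. Moreover, the unknown flow $u$ enters the energy

$$
\sum_p \Psi\big(|f_1(p+u_p)-f_0(p)|\big)+R(u) \tag{1}
$$

through the image $f_1$. They point out that their algorithm is not suited to this kind of non-convexity [20, Section 8], which is usually treated by linearization and continuation.

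We ask what any algorithm can guarantee for (1) on $n\times n$ images. For the class of regularizers in Section 3, the answer is governed by one number $s$, which we call the *stiffness*. A smooth bump of unit height and width $\ell$ costs about $\ell^{-s}$ per pixel. Total variation and its concave variants have $s=1$. First-order penalties that are quadratic at zero have $s=2$, and so does second-order TGV, convex or not.

Consider a fixed model with $s=2$, a fixed search range of at least four pixels, and polynomially fine sub-pixel accuracy. Our main result, Theorem 2, then says the following.

- The ratio $n$ can be achieved in polynomial time. The ratio $n^{1-\eta}$ is NP-hard for every $\eta\in(0,1)$.
- Every fixed ratio $1+\varepsilon$ can be achieved in time $\exp(O(\sqrt n\log n))$. For comparison, exact dynamic programming takes time $\exp(O(n\log n))$.
- Under the exponential time hypothesis (ETH), the exponent $\sqrt n$ is optimal up to logarithmic factors, even for a large constant ratio.

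The theorem also gives the whole trade-off between these two ratios, and it does so for every $s>1$.

The algorithm is a majorization-minimization method. It searches a large family of majorizers for the one with the lowest minimum, which is the selection criterion proposed in [20]. It works for arbitrary pixelwise data terms.

The lower bound is the harder part, because the regularizer and all weights are fixed and a reduction can choose nothing but two images. We encode a Boolean formula in an image pair. If the formula is satisfiable, a very smooth flow explains the pair *exactly*. If it is far from satisfiable, every flow in the search range has $\Omega(n)$ pixels with a visible mismatch or a visible jump. The same images give an unconditional gap of order $n^{s-1}$ for convex relaxations that enforce consistency only on windows of side $n/50$.

These are worst-case results, and the algorithm is not meant for practical use.

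## 2 Related work

Variational optical flow goes back to Horn and Schunck [13], whose energy is convex because the data term is linearized. Robust penalties were developed in [4]. The energy without linearization is treated by warping in [7] and by discrete message passing in [9]. TGV is due to Bredies, Kunisch and Pock [6]. It is combined with non-convex data terms in [22] and with non-convex penalties in [20]. These works do not bound the worst-case ratio to the global minimum of (1).

For scalar unknowns and convex pairwise penalties, Ishikawa's construction [15] finds a global minimizer for every data term. For vector-valued unknowns there are convex relaxations [12], which need not be exact. Approximation guarantees are known for metric and truncated convex pairwise penalties [5, 17, 8]. They do not cover second-order regularizers. For quadratic penalties they deteriorate as the labels become finer.

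On the negative side, the closest earlier result is that of Keysers and Unger [16]. They prove that exact elastic image matching, with hard continuity and monotonicity constraints on the warp, is NP-complete. General energies on planar graphs cannot be approximated within any reasonable factor [11, 18]. Those reductions choose the graph and the pairwise interactions, which is not possible in (1). We know of no earlier inapproximability result for (1) with a fixed regularizer, and of no earlier determination of its time–accuracy trade-off.

Several tools are borrowed. Averaging over shifted decompositions is due to Baker [2], and the shifted dissection with a few sample points on each cut is due to Arora [1]. Our algorithm adapts this scheme by extrapolating from the sample points and charging the error to a majorizer. Marx [19] proved lower bounds for planar approximation schemes by laying out a gap problem in rows and columns. We follow this plan, with the short probabilistically checkable proofs of [3, 10]. The new step is to realize such a layout by brightness constancy alone.

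## 3 The model

Let $\Omega=\{0,\dots,n-1\}^2$, with pixels $p=(x,y)$. An instance consists of two images $f_0,f_1\colon\Omega\to[0,1]$, with rational values of $O(\log n)$ bits, and an integer $M$ that specifies the sub-pixel accuracy. The image $f_1$ is mirrored at its outermost rows and columns and interpolated bilinearly. We write $D=(D_x,D_y)$ for forward differences, set to zero where the neighbor is missing, and $|\cdot|$ for the Euclidean norm.

Fix an order $\kappa\in\mathbb N$ and a power $\gamma\ge1$. The unknown is $w=(w^0,\dots,w^{\kappa-1})$, where $w^0=u=(u^x,u^y)$ is the flow and $w^j_p\in\mathbb R^{2^{j+1}}$. Each $w^{j+1}$ consists of an $x$-half and a $y$-half of the size of $w^j$. With $w^\kappa:=0$ and $r^j:=Dw^j-w^{j+1}$, the energy is

$$
E(w)=\underbrace{\sum_p\Psi\big(|f_1(p+u_p)-f_0(p)|\big)}_{\Phi(w)}+\underbrace{\sum_pR_p(w)}_{R(w)},
\qquad R_p(w)=\sum_{j=0}^{\kappa-1}\phi_j\big(|r^j_p|^\gamma\big). \tag{2}
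$$

The function $\Psi\colon[0,\infty)\to[0,\infty)$ is non-decreasing and vanishes exactly at $0$. The functions $\phi_j$ have the same properties and are concave. We also require the growth condition

$$
\phi_j\le A\,\phi_{j+1}\quad(0\le j<\kappa-1),\qquad \phi_{\kappa-1}(t)\le At \tag{3}
$$

for some constant $A$. All weights are absorbed in these functions. The *stiffness* is $s:=\kappa\gamma$.

Fix an integer search range $\Delta\ge4$. We minimize over fields with $w_p\in\Lambda$, where $\Lambda$ is the set of labels whose $j$-th part has all coordinates in $\frac1M\mathbb Z\cap[-2^j\Delta,2^j\Delta]$. We allow $M\le n^{c_0}$ for a fixed $c_0\ge4\kappa+2$, so that $K:=|\Lambda|=n^{O(1)}$. An algorithm *achieves the ratio* $\varrho$ if it always returns a field $\hat w$ with $E(\hat w)\le\varrho\min E$.

The data $\kappa,\gamma,\Psi,\phi_j,\Delta,c_0$ form the *model*. Constants $C,c>0$ depend only on the model and may change from line to line.

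**Example 1** (First order)**.** Let $\kappa=1$. For $\gamma=1$ we obtain total variation and the penalty $\frac1\mu\log(1+\mu|Du|)$. For $\gamma=2$ we obtain the quadratic regularizer of [13], its truncation, the Huber penalty and the Lorentzian $\frac1{2\mu}\log(1+\mu|Du|^2)$. In [20], the first group is the domain of reweighted $\ell_1$ minimization, and the second that of reweighted least squares.

**Example 2** (Non-convex TGV)**.** Let $\kappa=2$, $\gamma=1$ and $v=w^1$. Then

$$
R_p=\phi_0(|Du-v|_p)+\phi_1(|Dv|_p).
$$

This is TGV with the full, non-symmetrized gradient of $v$. It includes the regularizers in equations (27), (29) and (30) of [20].

In running times, an evaluation of a penalty counts as one step. If the penalties can be computed to a given relative accuracy in polynomial time, the ratios in Theorem 2 are also achieved on a Turing machine, because all terms are non-negative. The lower bounds need no such assumption.

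## 4 Majorization minimization on a dissection

Set $\omega_j(t):=\phi_j(t^\gamma)^{1/\gamma}$. By concavity of $\phi_j$, the quotient $\omega_j(t)/t$ is non-increasing, so $\omega_j$ is subadditive. We measure the mismatch of two labels, which need not lie in $\Lambda$, by

$$
d(z,z'):=\sum_{j=0}^{\kappa-1}\omega_j\big(|z^j-z'^j|\big)^\gamma .
$$

### 4.1 Extrapolation along a line

The *extrapolation* of a label $z$ along a row is the sequence defined by

$$
g_0=z,\qquad g^j_{t+1}=g^j_t+(g^{j+1}_t)_x,\qquad g^\kappa_t=0,
$$

where $(\cdot)_x$ denotes the $x$-half. Along a column we use the $y$-half. In both cases $g^0_t$ is a polynomial in $t$ of degree less than $\kappa$.

**Lemma 1.** *Let $w$ be a real-valued field, let $q_0,\dots,q_{h-1}$ be consecutive pixels of a row or column, and let $g$ be the extrapolation of $w_{q_0}$. Then*

$$
\sum_{t<h}d(g_t,w_{q_t})\le C h^{s}\sum_{t<h}R_{q_t}(w).
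$$

*Proof.* Consider a row. Put

$$
Z=\sum_{j}\sum_{t<h}\omega_j(|r^j_{q_t}|),\qquad \epsilon_j=\max_{t<h}\omega_j(|w^j_{q_t}-g^j_t|).
$$

Telescoping gives

$$
w^j_{q_t}-g^j_t=\sum_{t'<t}\Big[(r^j_{q_{t'}})_x+(w^{j+1}_{q_{t'}}-g^{j+1}_{t'})_x\Big].
$$

By subadditivity and (3), $\epsilon_{\kappa-1}\le Z$ and $\epsilon_j\le Z+A^{1/\gamma}h\,\epsilon_{j+1}$ for $j<\kappa-1$. Hence $\epsilon_j\le Ch^{\kappa-1}Z$ for all $j$. Hölder's inequality yields $Z^\gamma\le(\kappa h)^{\gamma-1}\sum_tR_{q_t}$. The left-hand side of the claim is at most $h\sum_j\epsilon_j^\gamma$, and the powers of $h$ add up to $1+(\kappa-1)\gamma+\gamma-1=s$. □

### 4.2 A family of majorizers

Let $J$ be minimal with $2^{J-1}\ge n$. For a shift $o\in\{0,\dots,2^{J-1}-1\}^2$, the square $\{0,\dots,2^J-1\}^2-o$ contains $\Omega$. Split it recursively into four equal squares, down to single pixels. Splitting a square of side $L$ creates one vertical and one horizontal *cut* of length $L$. An *edge* is a pair $(p,q)$ of pixels of $\Omega$ such that the *head* $q$ is a forward neighbor of $p$. Every edge crosses exactly one cut.

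Fix an integer $m\ge1$. The heads of the edges that cross a cut of length $L$ form a segment of a row or column. Divide it into at most $m$ blocks of at most $\lceil L/m\rceil$ consecutive pixels, and give each block an *anchor* in $\Lambda$. Extrapolating the anchor along its block gives a prediction $g_{pq}$ of $w_q$ for every edge $(p,q)$.

A cut is *long* if $L>m$, and *short* otherwise. On short cuts each edge has its own anchor. A pixel $p$ is *marked* if some edge $(p,q)$ crosses a long cut.

Let $\tilde R_p$ be $R_p$ with the label $w_q$ of each forward neighbor replaced by $g_{pq}$. Put $\beta=3^{\gamma-1}$. For a collection $z$ of anchors, define

$$
E^{o,z}(w)=\Phi(w)+\sum_{p\text{ unmarked}}\tilde R_p+\beta\sum_{p\text{ marked}}\tilde R_p+\beta\sum_{(p,q)\text{ on long cuts}}d(g_{pq},w_q) \tag{4}
$$

if $g_{pq}=w_q$ on all short cuts, and $E^{o,z}(w)=\infty$ otherwise.

**Proposition 1.** *We have $E\le E^{o,z}$. If $E^{o,z}(w)$ is finite, then*

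$$
E^{o,z}(w)\le E(w)+\beta^2\sum_{p\text{ marked}}R_p(w)+2\beta^2\sum_{(p,q)\text{ on long cuts}}d(g_{pq},w_q). \tag{5}
$$

*Proof.* We may assume that $E^{o,z}(w)$ is finite. Then $\tilde R_p=R_p$ at unmarked pixels. At any pixel $p$, the replacement changes $|r^j_p|$ by at most $\sum_q|g^j_{pq}-w^j_q|$, a sum with at most two terms. Subadditivity of $\omega_j$ and the inequality $(a+b+c)^\gamma\le\beta(a^\gamma+b^\gamma+c^\gamma)$ give

$$
R_p\le\beta\Big(\tilde R_p+\sum_qd(g_{pq},w_q)\Big),\qquad
\tilde R_p\le\beta\Big(R_p+\sum_qd(g_{pq},w_q)\Big).
$$

Summing over the marked pixels proves both claims. □

**Method 1** (Lowest majorizer on a dissection)**.**

- *Initialization: Choose $m\ge1$.*
- *For every shift $o$, minimize $E^{o,z}(w)$ jointly in the anchors $z$ and the field $w\in\Lambda^\Omega$.*
- *Return the field $\hat w$ that belongs to the lowest of these minima.*

### 4.3 Approximation analysis

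**Theorem 1.** *Let $\Phi$ be any sum of pixelwise data terms. Method 1 runs in time $n^{O(1)}K^{6m}$, and for all $w\in\Lambda^\Omega$,*

$$
E(\hat w)\le\Phi(w)+(1+\varepsilon_m)R(w),\qquad
\varepsilon_m=\begin{cases}Cn^{s-1}/m^s,&s>1,\\ C\log(4n)/m,&s=1.\end{cases}
$$

*Proof.* Each term and each constraint in (4) involves the label of a single pixel and anchors of cuts adjacent to that pixel. Assign it to that pixel.

Let $Q$ be a square of the dissection. Each side of $Q$ lies on the outer boundary or within a single cut. Hence the terms assigned to $Q$ involve only the labels in $Q$, the anchors of cuts created inside $Q$, and the anchors of at most four further cuts. For each of the at most $K^{4m}$ values of the latter, we tabulate the minimum of these terms.

For a single pixel this is a minimization over $\Lambda$. For a larger square, we add the tables of the four children and minimize over the at most $K^{2m}$ anchor values of its two cuts. There are $O(n^2)$ squares and $O(n^2)$ shifts, which proves the time bound.

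Now fix $w$ and choose $o$ uniformly at random. Let every anchor be the value of $w$ at the first pixel of its block. Then $E^{o,z}(w)$ is finite.

The edges between the columns $x-1$ and $x$ cross cuts of length $2^i$ only if $2^{i-1}$ divides $x+o_1$. This has probability $2^{1-i}$, and the same holds for rows. Blocks on a long cut of length $2^i$ have at most $2^{i+1}/m$ pixels. Put

$$
\Sigma=\sum_{i:\ m<2^i<4n}2^{-i}\,(2^i/m)^s .
$$

By Lemma 1, the last sum in (5) has expectation at most $C\Sigma R(w)$. A pixel is marked with probability at most $4\Sigma$. Thus some shift satisfies $E^{o,z}(w)\le E(w)+C\Sigma R(w)$, and $E(\hat w)$ obeys the same bound by Proposition 1. Evaluating $\Sigma$ finishes the proof. □

## 5 Image pairs that encode formulas

A *system of size $k$* has variables $\xi_1,\dots,\xi_k\in\{\pm1\}$ and $k$ constraints. Each constraint contains three distinct variables, in the positions $0,1,2$. If variable $i$ occurs in constraint $j$, we call $(i,j)$ a *gate*. The gate has a position $t_{ij}\in\{0,1,2\}$ and a sign $\sigma_{ij}\in\{\pm1\}$. Constraint $j$ is satisfied if its three values $\sigma_{ij}\xi_i$ are not all equal.

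We represent variables by vertical strips and constraints by horizontal strips. The second image alternates in sign along each strip, and the first image is zero almost everywhere. An alternating pattern interpolates to zero at half-integer positions. Thus the flow along a strip must be a half-integer, and it cannot change without a defect. This half-integer is the state of the strip.

The states interact at the gates through the following relation. For an integer $a_j$, put

$$
\tau_{ij}:=-(-1)^{a_j}\sigma_{ij}\xi_i .
$$

Then $e=a_j+\frac12+\frac12\tau_{ij}$ is the unique integer adjacent to $a_j+\frac12$ with $(-1)^e=\sigma_{ij}\xi_i$. We call $a_j$ and $\xi_i$ *compatible* if

$$
t_{ij}\equiv a_j\quad\text{or}\quad t_{ij}\equiv a_j+\tau_{ij}\pmod 3. \tag{6}
$$

**Lemma 2.** *Constraint $j$ is satisfied if and only if some integer $a_j$ is compatible with all three of its variables. In that case $a_j$ can be chosen in $\{-3,\dots,2\}$.*

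*Proof.* Let $\lambda_t$ be the value $\sigma_{ij}\xi_i$ in position $t$, with indices modulo $3$. Compatibility of $a$ with all three variables means $\lambda_{a+1}=(-1)^{a+1}$ and $\lambda_{a-1}=(-1)^a$. So two of the values differ.

Conversely, if the values are not all equal, then $\lambda_{t+1}\ne\lambda_{t-1}$ for some $t$. Choose $a\equiv t\pmod3$ with $(-1)^a=\lambda_{t-1}$. These two conditions determine a residue class modulo $6$. □

### 5.1 The construction

Let $\ell\ge\Delta+5$ be an integer. Put

$$
n=20(k+1)\ell,\qquad M=8\ell^{4\kappa+2}\le n^{c_0},\qquad X_i=x/\ell-20i,\qquad Y_j=y/\ell-20j .
$$

We use gray values in $[-4,4]$. Rescaling them to $[0,1]$ only replaces $\Psi$ by $\Psi(\cdot/8)$.

**Textures.** Let $T,H,F\colon\mathbb R\to\mathbb R$ be the piecewise linear interpolants of the periodic sequences whose values at $0,1,\dots$ are

$$
T:\ (1,-1),\qquad H:\ (1,0,-1,0),\qquad F:\ (1,1,3).
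$$

We need the following properties.

- $T(e+z)=(-1)^e(1-2|z|)$ for $e\in\mathbb Z$ and $|z|\le1$. In particular, $|T(z)|=2\operatorname{dist}(z,\mathbb Z+\frac12)$.
- $H$ is $1$-Lipschitz, $H(z+2)=-H(z)$ and $|H(z)|+|H(z+1)|=1$. At half-integers $|H|=\frac12$, and $H(\frac12)=\frac12$.
- $F$ is $2$-Lipschitz, $3$-periodic and at least $1$. Moreover, $F(\frac12)=1$ and $F(\frac32)=F(\frac52)=2$.

**Envelopes.** Let $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, and

$$
S(t)=\sum_{i=\kappa+1}^{2\kappa+1}\binom{2\kappa+1}{i}t^i(1-t)^{2\kappa+1-i}\qquad(0\le t\le1).
$$

This function is $C^\kappa$ with values in $[0,1]$. The function $\chi_r(t):=S(r+1-|t|)$ equals $1$ for $|t|\le r$ and $0$ for $|t|\ge r+1$. For a gate $(i,j)$ and $r=1,2,3$, put $P^{ij}_r=\chi_r(X_i)\chi_r(Y_j)$. These plateaus are nested:

$$
P^{ij}_r(p)>0\ \Longrightarrow\ P^{ij}_{r+1}(p)=1\qquad(r=1,2). \tag{7}
$$

Plateaus of different gates have disjoint supports. Define

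$$
U(p)=\sum_{\text{gates}}\sigma_{ij}\big(P^{ij}_3-P^{ij}_2\big)(p),\qquad
V(p,z)=\frac14\sum_{\text{gates}}P^{ij}_1(p)\,F\big(z+t_{ij}+\tfrac12\big).
$$

Both functions are $C/\ell$-Lipschitz in $p$, and $0\le V(p,z)\le\frac12$ for $z\in\mathbb Z$.

**Images.** Let $I$ be the set of integers within distance $6\ell$ of one of the points $20i\ell$, $1\le i\le k$. Set

$$
\begin{aligned}
f_1(p)&=(-1)^xH(y)\mathbf 1_I(y)+(-1)^yF(x)\mathbf 1_I(x),\\
f_0(p)&=(-1)^xU(p)H(y+\tfrac12)+(-1)^yV(p,x).
\end{aligned} \tag{8}
$$

Within distance $\ell$ of $\Omega$, the mirrored image $f_1$ is still given by (8). Bilinear interpolation of a product of one-dimensional sequences is the product of their linear interpolants. Hence, for $|u|_\infty\le\Delta$,

$$
f_1(p+u)=(-1)^xT(u^x)\tilde H(y+u^y)+(-1)^yT(u^y)\tilde F(x+u^x), \tag{9}
$$

where $\tilde H$ and $\tilde F$ interpolate $H\mathbf 1_I$ and $F\mathbf 1_I$.

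### 5.2 Satisfiable systems

**Proposition 2.** *If the system is satisfiable, there is $w\in\Lambda^\Omega$ with $f_1(p+u_p)=f_0(p)$ and $R_p(w)\le C\ell^{-s}$ for all $p$. In particular, $\min E\le Cn^2\ell^{-s}$.*

*Proof.* Take a satisfying assignment $\xi$ and integers $a_j\in\{-3,\dots,2\}$ as in Lemma 2. Define

$$
\begin{aligned}
u^x&=\sum_j\big(a_j+\tfrac12\big)\chi_7(Y_j)+\frac12\sum_{\text{gates}}\tau_{ij}\big(P^{ij}_3\pm P^{ij}_2\big),\\
u^y&=\sum_i\big(\tfrac32-\xi_i\big)\chi_7(X_i)-\frac18\sum_{\text{gates}}P^{ij}_1 .
\end{aligned} \tag{10}
$$

The sign is $-$ if $t_{ij}\equiv a_j\pmod3$, and $+$ otherwise. We compare the two terms of (9) with the two terms of $f_0$.

*First term.* If $|Y_j|>7$ for all $j$, both sides vanish. Let $|Y_j|\le7$. Away from the plateaus, $u^x$ is a half-integer and $U=0$, so both sides vanish again.

On the support of $P^{ij}_3$, we have $u^x=e+\frac12\tau_{ij}(P_3\pm P_2-1)$ with $(-1)^e=\sigma_{ij}\xi_i$. By (7), $|P_3\pm P_2-1|=1-P_3+P_2$ for either sign. Therefore

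$$
T(u^x)=\xi_i\sigma_{ij}(P_3-P_2)=\xi_iU .
$$

Where $U\neq0$, we have $P_1=0$ and hence $u^y=\frac32-\xi_i$. This gives $\tilde H(y+u^y)=\xi_iH(y+\frac12)$, so the first terms agree.

*Second term.* If $|X_i|>7$ for all $i$, both sides vanish. Let $|X_i|\le7$. Where all $P^{ij}_1$ vanish, $u^y$ is a half-integer and $V=0$.

Where $P^{ij}_1>0$, we have $T(u^y)=\frac14P^{ij}_1$. There $P_2=P_3=1$, so (6) and the choice of sign give $u^x\equiv t_{ij}+\frac12\pmod3$. Thus the second terms agree as well.

*Regularizer.* The flow (10) is a $C^\kappa$ function of $p/\ell$ whose derivatives are bounded independently of $k$. It does not depend on $x$ near the last column, nor on $y$ near the last row, so the boundary convention for $D$ has no effect. Put $w^j=D^ju$ for $j<\kappa$. Then $r^j=0$ for $j<\kappa-1$, and $|r^{\kappa-1}|\le C\ell^{-\kappa}$. By (3), $R_p\le C\ell^{-s}$.

Finally, $|u|_\infty\le\frac72$. On $[0,1]$, the function $S$ is an integer polynomial of degree $2\kappa+1$, so all coordinates of $w$ lie in $\frac1M\mathbb Z$. Hence $w\in\Lambda^\Omega$. □

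### 5.3 Unsatisfiable systems

Now let $u\colon\Omega\to[-\Delta,\Delta]^2$ be any real-valued flow. Given $\delta>0$, a pixel is *defective* if

$$
|f_1(p+u_p)-f_0(p)|>\delta\qquad\text{or}\qquad|Du|_p>\delta .
$$

It is *regular* if the window $p+\{0,\dots,5\}^2$ lies in $\Omega$ and contains no defective pixel. At regular pixels, the two textures can be separated by their frequencies. Put $\eta=\frac1{20}$.

**Lemma 3.** *There are a rational $\delta\in(0,\eta]$ and an $\ell_0$, depending only on the model, such that the following holds for $\ell\ge\ell_0$, every regular pixel $p$ and every $z\in\mathbb Z$:*

$$
\big|T(u^x_p)H(z+u^y_p)-U(p)H(z+\tfrac12)\big|\le\eta\qquad\text{if }|Y_j|\le5\text{ for some }j, \tag{11}
$$

$$
\big|T(u^y_p)F(z+u^x_p)-V(p,z)\big|\le\eta\qquad\text{if }|X_i|\le5\text{ for some }i. \tag{12}
$$

*Proof.* For $q=(x',y')$ in the window, $|u_q-u_p|\le10\delta$. In the residual $f_1(q+u_q)-f_0(q)$, replace $u_q$, $U(q)$ and $V(q,\cdot)$ by their values at $p$. By (9), the result is

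$$
(-1)^{x'}G_1(y')+(-1)^{y'}G_2(x'), \tag{13}
$$

where

$$
G_1(z)=T(u^x_p)\tilde H(z+u^y_p)-U(p)H(z+\tfrac12),\qquad
G_2(z)=T(u^y_p)\tilde F(z+u^x_p)-V(p,z).
$$

The image $f_1$ is Lipschitz with an absolute constant. So (13) is bounded in absolute value by $C(\delta+1/\ell)$, which is at most $\eta$ for suitable $\delta$ and $\ell_0$.

If $|Y_j|\le5$, then $\tilde H=H$ at all arguments that occur, and $G_1(y'+2)=-G_1(y')$. Subtracting (13) at $(x,y'+2)$ from (13) at $(x,y')$ gives $|G_1(y')|\le\eta$ for $y'=y,y+1$. Antiperiodicity of $H$ extends this to (11).

If $|X_i|\le5$, then likewise $\tilde F=F$ and $G_2(x'+3)=G_2(x')$. Adding (13) at $(x',y)$ and at $(x'+3,y)$ gives $|G_2(x')|\le\eta$ for $x'=x,x+1,x+2$. Periodicity of $F$ extends this to (12). □

From now on, $\delta$ has this value and $\ell\ge\ell_0$.

**Proposition 3.** *Suppose that every variable occurs in at most $B$ constraints, and that every assignment violates at least $\nu$ constraints. Then every flow $u\colon\Omega\to[-\Delta,\Delta]^2$ has at least $\nu\lfloor\ell/6\rfloor/(2B)$ defective pixels.*

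*Proof.* Fix an offset $o\in\{0,6,\dots,6(\lfloor\ell/6\rfloor-1)\}$. The line of variable $i$ is the column $x=20i\ell+o$. The line of constraint $j$ is the row $y=(20j+4)\ell+o$. The *band* of a line consists of the line and the next five parallel lines. A line is *clean* if its band contains no defective pixel. Then all its pixels are regular, except the last five, which we discard. Along a clean line, $u$ changes by at most $\delta$ per step.

Since $|H(z)|+|H(z+1)|=1$, estimate (11) implies, wherever it applies,

$$
U(p)=0\ \Longrightarrow\ |T(u^x_p)|\le2\eta . \tag{14}
$$

1. *Clean rows have a state.* On the line of constraint $j$ we have $4\le Y_j\le5$, so $U=0$. By (14), $u^x$ is everywhere within $\eta$ of a half-integer. Because the steps are small, this is one half-integer $a_j+\frac12$ for the whole line.

2. *Clean columns have a state.* On the line of variable $i$, estimate (12) gives $|T(u^y)|\le\frac12+\eta$. So $u^y$ stays at distance more than $\frac15$ from $\mathbb Z$, and $b_i=\lfloor u^y\rfloor$ is constant along the line. Put $\xi_i=2H(b_i+\frac12)\in\{\pm1\}$. If the line is not clean, choose $\xi_i$ arbitrarily.

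3. *Only one parity can be passed.* Let $(i,j)$ be a gate whose two lines are clean. Follow the column from its intersection with the row to the pixel $p^*$ with $Y_j=0$. We claim that on this path
$$
\sigma_{ij}\xi_iT(u^x)\ge-3\eta . \tag{15}
$$
Where $U=0$, this follows from (14). Where $U\ne0$, we have $V=0$ by (7). Then (12) gives $|u^y-b_i-\frac12|\le\eta/2$, and so $|H(u^y)-\xi_i/2|\le\eta/2$. Now (11) with $z=0$ yields $|\xi_iT(u^x)-U|\le3\eta$. Since $\sigma_{ij}U\ge0$, claim (15) follows.

   If $u^x$ passes an integer $e$, then at some pixel $(-1)^eT(u^x)\ge1-2\delta$. By (15), this forces $(-1)^e=\sigma_{ij}\xi_i$. At $p^*$ we have $U=0$, so $u^x$ is within $\eta$ of a half-integer $a'+\frac12$. We conclude that $a'\in\{a_j,\,a_j+\tau_{ij}\}$.

4. *The center fixes the residue.* At $p^*$ we have $P^{ij}_1=1$, and (12) gives
$$
\big|T(u^y)F(z+a'+\tfrac12)-\tfrac14F(z+t_{ij}+\tfrac12)\big|\le3\eta\qquad(z\in\mathbb Z).
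$$
Suppose that $a'\not\equiv t_{ij}\pmod3$. The choice $z=-t_{ij}$ gives $|2T(u^y)-\frac14|\le3\eta$, so $T(u^y)\le0.2$. The choice $z=-a'$ gives $|T(u^y)-\frac12|\le3\eta$, so $T(u^y)\ge0.35$. This is a contradiction. Hence $a_j$ and $\xi_i$ are compatible.

By Lemma 2, the assignment $\xi$ satisfies every constraint whose row and three columns are clean. A line that is not clean affects at most $B$ constraints. So for each offset, at least $\nu/B$ bands contain a defective pixel. Over all offsets, a pixel lies in at most two bands, and the bound follows. □

### 5.4 Complexity analysis

It remains to show that defects cost energy. For $\kappa>1$ this uses the bounded search range.

**Lemma 4.** *For $n$ larger than a constant, every real-valued field $w$ with $|u|_\infty\le\Delta$ satisfies $E(w)\ge c\cdot\#\{\text{defective pixels}\}$.*

*Proof.* A pixel with residual larger than $\delta$ contributes at least $\Psi(\delta)>0$ to $\Phi$.

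Let $L$ be a multiple of $\kappa$. Consider an $\mathbb R^2$-valued polynomial of degree less than $\kappa$ whose norm is at most $2\Delta$ at $0,\dots,L$. By Lagrange interpolation at $0,L/\kappa,\dots,(\kappa-1)L/\kappa$, its derivative on $[0,L]$ is at most $C/L$. Fix $L$ such that $C/L\le\delta/4$, and let $n>L$.

Take $L+1$ consecutive pixels of a row or column. If the sum of $R_q$ over them is below a small constant $c'$, then Lemma 1 and $\omega_0(\delta/8)>0$ show that $u$ is within $\delta/8$ of such a polynomial. All increments of $u$ on the segment are then at most $\delta/2$.

Applying this in both directions, we see that $|Du|_p>\delta$ implies $\sum_{|q-p|_\infty\le L}R_q\ge c'$. Each $R_q$ is counted for at most $(2L+1)^2$ pixels $p$. □

We can now state the main result. The absolute constant $b$ comes from Theorem 3 in the Appendix.

**Theorem 2.** *Fix a model as in Section 3 with stiffness $s>1$. Let $\varepsilon>0$ and $0\le\theta\le s-1$ be constants, and put*

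$$
\zeta=\frac{s-1-\theta}{s}.
$$

1. *The ratio $1+\varepsilon n^\theta$ can be achieved in time $\exp(O(n^\zeta\log n))$. For $\theta=s-1$, this time is polynomial.*
2. *If $\theta<s-1$, this ratio cannot be achieved in polynomial time unless $\mathrm P=\mathrm{NP}$.*
3. *If $\theta<s-1$ and ETH holds, it cannot be achieved in time $\exp(O(n^\zeta/\log^{b+1}n))$.*

*Proof.* For the first item, apply Theorem 1 with $m=\lceil(C/\varepsilon)^{1/s}n^\zeta\rceil$ and use $K=n^{O(1)}$.

For the other two, take a 3-CNF formula with $N_0$ clauses. Theorem 3 turns it into a system of size $k=O(N_0\log^bN_0)$. Build the images (8) and run the assumed algorithm on them.

If the formula is unsatisfiable, Proposition 3 with $\nu=\rho k$ shows that the output has at least $c_1n$ defective pixels, for a rational constant $c_1>0$.

If the formula is satisfiable, Proposition 2 and Lemma 4 bound the number of defective pixels by

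$$
C(1+\varepsilon)\,n^{\theta+2}\ell^{-s}=C(1+\varepsilon)\,n\left(\frac{20(k+1)}{n^\zeta}\right)^{s}.
$$

This is less than $c_1n$ as soon as $n^\zeta\ge C_\varepsilon k$ for a suitable constant $C_\varepsilon$. Choose $\ell$ minimal such that this condition holds and the lemmas above apply. Since $0<\zeta<1$, we obtain $n=O(k^{1/\zeta})$.

The instance is therefore built in polynomial time, and counting the defective pixels of the output decides satisfiability. This proves the second item. The running time in the third item would decide satisfiability in time

$$
\exp\big(O(k/\log^{b+1}k)\big)+N_0^{O(1)}=2^{o(N_0)},
$$

contrary to ETH. □

**Remark 1.** The lower bounds are not caused by the discrete labels. Proposition 3 and Lemma 4 hold for all real-valued fields in the search range. Thus the lower bounds also apply to algorithms that may return any rational field in this range.

## 6 Prototypes for computer vision applications

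Table 1 lists the consequences for common regularizers.

| Regularizer | $(\kappa,\gamma)$ | Threshold ratio for polynomial time | Logarithm of the time for a fixed ratio $1+\varepsilon$ |
|---|---|---|---|
| Quadratic, Huber, Lorentzian, truncated quadratic | $(1,2)$ | $n$ | $n^{1/2}$ |
| Second-order TGV, convex or non-convex | $(2,1)$ | $n$ | $n^{1/2}$ |
| Third-order TGV | $(3,1)$ | $n^2$ | $n^{2/3}$ |

Table 1: Theorem 2 for fixed models as in Section 3. The threshold ratio is achieved in polynomial time, and every smaller power of $n$ is NP-hard. The last column is tight up to logarithmic factors under ETH.

For comparison, when $s=1$, Theorem 1 gives the ratio $1+\varepsilon$ in time $\exp(O(\varepsilon^{-1}\log^2n))$. This covers the non-convex penalty $\log(1+\mu|Du|)$. In contrast, the convex penalty $\sqrt{|Du|^2+\mu^2}-\mu$ with fixed $\mu>0$ belongs to the first row of the table. So smoothing a penalty at zero, or raising its order, can make global approximation harder. Within our class, convexity of the penalty plays no role.

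### 6.1 Convex relaxations

Lifting methods replace labels by probability distributions. We consider a strong relaxation of this kind. For $L\ge2$, the *$L$-window relaxation* has one probability distribution on $\Lambda^W$ for every $L\times L$ window $W\subset\Omega$. Distributions of overlapping windows must have the same marginal on their intersection. The objective is the sum over $p$ of the expected energy term at $p$. This is a linear program, and it tightens the usual local relaxation.

The next statement needs no complexity assumption.

**Proposition 4.** *Fix a model with $s>1$. For every sufficiently large multiple $n$ of $100$, there is an instance with $\min E\ge cn$ whose $(n/50)$-window relaxation has value at most $Cn^{2-s}$.*

*Proof.* Take the four constraints on $(\xi_1,\pm\xi_2,\pm\xi_3)$ and one unused variable. This system has size $4$ and is unsatisfiable, and $n=100\ell$. Proposition 3 and Lemma 4 give $\min E\ge cn$.

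For each pair $(i,j)$, define a law of $(a_j,\xi_i)$ as follows. The integer $a_j$ is uniform in $\{-3,\dots,2\}$. Given $a_j$, the variable $\xi_i$ is uniform among the compatible values, or among both values if $(i,j)$ is not a gate. The two possible values of $a_j$ in each residue class modulo $3$ have opposite parity. Hence $\xi_i$ is uniform in every case.

On a window of side $2\ell$, the flow (10) and its differences depend on at most one $a_j$ and at most one $\xi_i$. Draw these from the law above. Since the one-variable marginals are always uniform, the resulting window distributions agree on intersections.

The verification in Proposition 2 is pixelwise and uses compatibility only at the gate concerned. So every expected energy term is at most $C\ell^{-s}$. □

## 7 Conclusion

For fixed models of stiffness $s>1$, we determined the worst-case cost of approximating the global minimum of the optical flow energy. Under ETH, our bounds match up to logarithmic factors in the exponent, for all ratios between a constant and $n^{s-1}$. In particular, unless $\mathrm P=\mathrm{NP}$, no polynomial-time combination of reweighting, warping, feature matching and lifting can guarantee a ratio $n^{1-\eta}$ for non-convex TGV flow.

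The hard images contain textures at the pixel scale and need $O(\log n)$ bits per gray value. Our results do not decide what happens for band-limited images, a fixed bit depth or an unbounded search range. The case of a scalar unknown with a second-order regularizer, as in stereo, also remains open.

## 8 Appendix

### 8.1 Preliminaries from complexity theory

ETH states that there is $c>0$ such that no deterministic algorithm decides 3-SAT on $N_0$ variables in time $O(2^{cN_0})$. By the sparsification lemma [14], it implies that 3-SAT with $N_0$ clauses cannot be decided in time $2^{o(N_0)}$.

**Theorem 3** (Short gap reduction [3, 10, 21])**.** *There are constants $\rho>0$, $B$ and $b$, and a polynomial-time algorithm, with the following property. The algorithm maps a 3-CNF formula with $N_0$ clauses to a system of size $k=O(N_0\log^bN_0)$ in which every variable occurs at most $B$ times. If the formula is satisfiable, so is the system. Otherwise, every assignment violates at least $\rho k$ constraints.*

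Dinur [10], building on [3], proves that satisfiability has probabilistically checkable proofs with perfect completeness, constantly many queries and $\log_2(N_0\operatorname{polylog}N_0)$ random bits. This gives the statement with a 3-CNF formula as output and without the bound $B$. Three standard steps lead to our form. Each changes the size and the gap by a constant factor. We write NAE for "not all equal".

1. Replace a clause $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,v)$ and $\mathrm{NAE}(-v,l_3,v_0)$. Here $v$ is new and $v_0$ is common to all clauses. Flipping all variables preserves the constraints, so $v_0$ may be taken to be false.
2. Apply the expander replacement of [21]. Each occurrence of a variable receives its own copy, and the copies are tied by equalities along an expander of bounded degree. Express an equality $\xi=\xi'$ by $\mathrm{NAE}(\xi,-\xi',v)$ and $\mathrm{NAE}(\xi,-\xi',-v)$, with a new variable $v$.
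3. Repeat every constraint three times, and add unused variables until there are as many variables as constraints.
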